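# Limits of passive noise cancellation in planar oscillator grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of coupled oscillators can damp input fluctuations through its wiring alone, but for concave coupling costs $\sum B_e^\alpha$ it has not been known how much damping a given budget can buy. We answer this question, up to factors that depend only on $\alpha$, for translation-invariant noise on periodic square and triangular grids of side $2^m$, linearized about synchrony. For $0<\alpha<1$, a lower bound valid for all networks is attained by explicit nested grids, at every wavelength and correlation time. For incoherent, very slow inputs and $\alpha=1/2$, the best of all networks on $N$ nodes improves on uniform coupling by a factor of order $N/\log^5N$. We also find the price of not knowing the noise statistics. One fixed network can match every tuned one if its budget is larger by a factor of order $1$ for $\alpha<1/3$, $\log\log N$ at $\alpha=1/3$, and $\log N$ for $1/3<\alpha<1$, and these orders are necessary. Finally, for slow, locally conserved noise and $(\sqrt{21}-1)/5<\alpha<1$, every tree misses the optimum by a power of $N$.

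---

Fluctuations accumulate in extended networks. On a uniformly coupled planar lattice, the phase variance per node grows logarithmically with system size under white noise [1], and in proportion to the number of nodes under frozen random forcing [2]. Ronellenfitsch, Dunkel and Wilczek [3] proposed to counter such fluctuations by redistributing the couplings at fixed cost. They derived the variance for colored inputs and computed locally optimal noise-canceling networks (NCNs) on grids of 100 nodes. These grew sparser and more hierarchical as the inputs became more correlated. Their work leaves open how much better the global optimum could be in a large system, and how much of the benefit depends on knowing the noise.

For incoherent white noise and linear cost, the design problem is convex and well understood [4]. For concave cost, earlier work has concentrated on the emergence of loops under fluctuating loads [5–7]. A recent study of the incoherent white-noise objective reports best-found states in this regime, without certified global optima [8]. White noise also reduces to a transport problem with flux exponent $2\alpha/(1+\alpha)$ [9]. The value $\alpha=1/3$ and the single-scale exponent $3-1/\alpha$ that appear below are thus the classical threshold and scaling of planar branched transport [10]. This reduction does not apply to colored noise, whose variance is not a dissipated power. To our knowledge, no matching bounds were known for the colored problem with concave cost.

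Here, we prove such bounds for every translation-invariant covariance and every correlation time. We then use them to obtain the scaling laws for the inputs of Ref. [3] and the cost of a universal NCN, and to show that slow noise can make loops indispensable.

We consider the $n\times n$ periodic grid, with $n=2^m\ge16$ and $N=n^2$. The base graph is either the square lattice or the triangular lattice obtained by adding the diagonals $(1,1)$, so it has $N_e=2N$ or $3N$ edges. A *network* is a choice of couplings $B_e\ge0$ whose support connects all nodes. It has weighted Laplacian $L$ and cost per edge

$$C(B)=N_e^{-1}\sum_e B_e^\alpha .$$

Near synchrony, the centered phases obey $\ddot\varepsilon+\gamma\dot\varepsilon+L\varepsilon=\xi^c$. For inputs with covariance $R\,e^{-|t-t'|/\tau}/(2\tau)$, Eq. (4) of Ref. [3] gives

$$V(B):=2\gamma\langle|\varepsilon|^2\rangle=\operatorname{tr}\!\big[(1+\theta L)^{-1}L^\dagger R\big],\qquad \theta=\frac{\tau^2}{1+\gamma\tau}.\tag{1}$$

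We write $V^*(C)$ for the infimum of $V$ over networks of cost at most $C$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\alpha$.

We assume that the noise is *homogeneous*, meaning that

$$R_{xy}=N^{-1}\sum_q\mu(q)e^{iq\cdot(x-y)},\qquad \mu(q)=\mu(-q)\ge0,\qquad \operatorname{tr}R=1 .$$

The sum runs over the lattice wave vectors in $(-\pi,\pi]^2$. Let $e_q(x)=e^{iq\cdot x}$, and let inner products and the norm $\|\cdot\|$ be averages over sites. Then

$$V=\sum_{q\ne0}\mu(q)H_B(q),\qquad H_B(q)=\langle e_q,\phi(L)e_q\rangle,\qquad \phi(\lambda)=\frac1{\lambda(1+\theta\lambda)}.\tag{2}$$

More generally, a positive filter $\phi$ on $(0,\infty)$ is *admissible* if $\phi$ is nonincreasing and $\lambda^2\phi(\lambda)$ is nondecreasing. This class also contains $(\lambda^2+\omega^2)^{-1}$, the response of the overdamped Kuramoto model at frequency $\omega$.

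We assign to each $q\ne0$ the scale $k(q)\in\{0,\dots,m-1\}$ for which $\pi2^{-k-1}<|q|_\infty\le\pi2^{-k}$. The total noise power at scale $k$ is denoted by $\mu_k$.

To describe the construction, fix $0<\alpha<1$ and put

$$s=3-1/\alpha .$$

Let $\eta$ be one quarter of the smallest nonzero number among $1,|s|,|s-1|,2-s$. A *profile* is a positive sequence $w_0,\dots,w_m$ with $|\log_2(w_{j+1}/w_j)|\le\alpha\eta$. It divides a budget $|w|=\sum_jw_j$ among the scales. The *level* $\nu(z)$ of $z\in\mathbb Z_n$ is the largest $j\le m$ such that $2^j$ divides $z$. In the *nested grid* $G_w$, every edge along a row or column of level $j$ has coupling

$$b_j=(2^jw_j)^{1/\alpha},$$

and diagonals are unused. The network resembles graph paper with ever heavier rulings. Its performance is governed by the sums

$$\rho_k(w)=\sum_{j=0}^k2^{js}w_j^{-1/\alpha}.\tag{3}$$

**Theorem 1.** *Let $0<\alpha<1$.*

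*(a) For every profile $w$, the nested grid has cost at most $|w|$, and $H_{G_w}(q)\lesssim\phi(1/\rho_{k(q)}(w))$ for all $q\neq0$ and all admissible $\phi$.*

*(b) For every network $B$ there is a profile with $|w|=C(B)$ such that $H_B(q)\gtrsim\phi(1/\rho_{k(q)}(w))$ for all $q\ne0$ and all admissible $\phi$.*

All proofs are in the Supplemental Material. Theorem 1 says that any network is matched within a constant factor by one nested grid of no greater cost, at all wavelengths and correlation times at once. Since $\phi$ may vary with $q$, the comparison also covers wavelength-dependent correlation times. For $\alpha\ge1$, the uniform network has the same property.

The lower bound reflects the fact that strong edges can stiffen a wave only if there are enough of them to span its wavelength. The upper bound uses couplings that are constant along lines, a structure also studied in random conductance models [11]. Intuitively, a uniform phase gradient exerts no net force in such a network, so by reciprocity short waves do not leak into slow, long ones.

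Summing over $q$ reduces the optimization over $N_e$ couplings to an allocation among $m+1$ scales:

$$V^*(C)\asymp\inf_{|w|\le C}\ \sum_{k=0}^{m-1}\mu_k\,\frac{\rho_k(w)^2}{\rho_k(w)+\theta}.\tag{4}$$

The infimum may be taken over all positive sequences. For the inputs of Ref. [3], it can be evaluated explicitly.

**Theorem 2.** *Let $R$ be the periodized Gaussian covariance with correlation length $1\le\sigma\le n$, or let $R$ be incoherent and set $\sigma=1$. For $1/2\le\alpha<1$, put $\ell=\min\{n,\max(\sigma,\theta^{1/s})\}$. Then, for all $\theta\ge0$,*

$$V^*(1)\asymp\begin{cases}
1/(1+\theta), & 0<\alpha<1/3,\\[2pt]
\log^8(2\sigma)\big/\big(\log^4(2\sigma)+\theta\big), & \alpha=1/3,\\[2pt]
\sigma^{2s}/(\sigma^s+\theta), & 1/3<\alpha<1/2,\\[2pt]
\sigma^2\log^5(2\ell/\sigma)/(\ell+\theta), & \alpha=1/2,\\[2pt]
\sigma^2\ell^{2s-2}/(\ell^s+\theta), & 1/2<\alpha<1.
\end{cases}\tag{5}$$

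As $\tau\to\infty$, the product $\theta V$ becomes the mean square phase per node under frozen forcing of unit variance. For incoherent inputs it is of order $N$ on the uniform grid. By Eq. (5), its optimal value is bounded for $\alpha<1/2$, of order $\log^5N$ at $\alpha=1/2$, and of order $N^{2-1/\alpha}$ for $1/2<\alpha<1$. Uniform lattices keep this quantity bounded only above four dimensions [2]. Designed grids can do so in two, at fixed cost per edge, precisely when $\alpha<1/2$. The exponent $\alpha=1/2$ chosen for the $(\tau,\sigma)$ phase diagram of Ref. [3] is therefore critical.

We next ask what is lost when the statistics are unknown. Call a network $U$ *universal* if $V(U)\le V^*(1)$ for every homogeneous covariance and every $\tau\ge0$. Such a network does at least as well as every unit-cost competitor, even one tuned to the noise. Let $\Gamma(N)$ be the infimum of the costs of universal networks.

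**Theorem 3.** *On the periodic grids above,*

$$\Gamma(N)\asymp\begin{cases}1,&0<\alpha<1/3\ \text{ or }\ \alpha\ge1,\\ \log\log N,&\alpha=1/3,\\ \log N,&1/3<\alpha<1.\end{cases}\tag{6}$$

*The lower bounds hold even if $U$ is tested only on Gaussian covariances with $\tau=0$.*

For $1/3<\alpha<1$, the universal design simply spends the same amount on every level.

Nested grids are hierarchical but rich in loops, so one may ask whether a tree could do as well. Let $\Delta$ be the Laplacian of the unweighted square lattice. The covariance $R=\Delta/(4N)$ describes locally conserved noise, in which neighbors exchange independent random amounts of power.

**Theorem 4.** *Let $0<\alpha<1$ and $R=\Delta/(4N)$. Then $V^*(1)\asymp1/(1+\theta)$, and at $\theta=0$ a spanning tree of unit cost attains this order. For $\theta\ge n^3$, every weighted spanning tree $T$ of cost at most one satisfies*

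$$\frac{V(T)}{V^*(1)}\gtrsim n^{\zeta},\qquad \zeta=\frac{5\alpha^2+2\alpha-4}{2\alpha(1+\alpha)}.\tag{7}$$

The exponent is positive for $\alpha>(\sqrt{21}-1)/5\approx0.717$. In this range, lengthening the correlation time turns trees from near-optimal into polynomially suboptimal. The trend toward tree-like NCNs found in Ref. [3] for Gaussian and incoherent inputs is thus not a safe design rule for general homogeneous noise. We do not know whether $\zeta$ is sharp.

In summary, the best possible suppression of homogeneous noise on a periodic planar grid is set, up to constants, by how the budget is divided among length scales, and knowledge of the noise saves at most a logarithmic factor in cost. The bounds do not determine the prefactors or the loop density of exact minimizers. Open boundaries, nonzero steady flows and large phase excursions also lie outside our analysis.

# Supplemental Material

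## Profiles and filters

Unless stated otherwise, $0<\alpha<1$. For a profile $w$, define

$$\kappa_j=2^{-j}b_j=2^{j(2-s)}w_j^{1/\alpha},\qquad t_j=4^j\kappa_j,\qquad a_j=4^j/\kappa_j,$$

so that $\rho_k=\sum_{j\le k}a_j$. The ratio $\kappa_{j+1}/\kappa_j$ lies between $2^{2-s-\eta}>1$ and $2^{2-s+\eta}$. Hence $b_j$ and $t_j$ increase, and

$$\sum_{i\le j}\kappa_i\lesssim\kappa_j,\qquad \sum_{i\ge j}\kappa_i^{-1}\lesssim\kappa_j^{-1},\qquad t_{j+1}\lesssim t_j.\tag{S1}$$

Similarly, $a_j$ grows geometrically if $s>0$, in which case $\rho_k\asymp a_k$. If $s\le0$, then $2^{-j}a_j$ decays geometrically.

Any nonzero sequence $v\ge0$ is dominated by the profile

$$\tilde v_j=\sum_i2^{-\alpha\eta|i-j|}v_i,\qquad |\tilde v|\lesssim|v|.\tag{S2}$$

This is the frequency-envelope device of Ref. [12].

Admissible filters satisfy

$$\Lambda^{-2}\phi(\lambda)\le\phi(\Lambda\lambda)\le\phi(\lambda)\qquad(\Lambda\ge1).\tag{S3}$$

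Rescaling $w$ by a bounded factor therefore changes $\phi(1/\rho_k)$ by a bounded factor. Together with Eq. (S2), this shows that Eq. (4), with arbitrary positive sequences, follows from Theorem 1.

## Response of nested grids

In this section we prove Theorem 1(a). At most $n2^{-j}$ rows, and as many columns, have level $j$. Thus $C(G_w)\le(2N/N_e)\sum_j2^{-j}b_j^\alpha\le|w|$.

Let $D$ be the Laplacian of the unweighted cycle $\mathbb Z_n$, and let $b$ be the diagonal matrix with entries $b_{\nu(z)}$. The Laplacian of $G_w$ is

$$L=D\otimes b+b\otimes D .$$

We will invert it using

$$S=b^{-1/2}Db^{-1/2},\qquad P_t=b^{-1/2}e^{-tS}b^{-1/2}=e^{-tb^{-1}D}b^{-1}.$$

### One-dimensional estimates

Cut the cycle into blocks of $r=2^j$ sites, each starting at a multiple $z_0$ of $r$. On each block, the Cauchy–Schwarz inequality gives

$$\sum|v|^2\le2r|v(z_0)|^2+2r^2\sum|\nabla v|^2 .$$

Since $b_{\nu(z_0)}\ge r\kappa_j$, it follows that $b+t_jD\ge\kappa_j/2$ as quadratic forms. Moreover, $e^{-tS}\le(1+tS)^{-1}$ implies $0\le P_t\le(b+tD)^{-1}$. Therefore

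$$\|P_t\|\le1/\kappa_0\quad(t\ge0),\qquad \|P_t\|\le2/\kappa_j\quad(t\ge t_j).\tag{S4}$$

Next we claim that, whenever $|f|\le1$ pointwise,

$$\|P_tDf\|\lesssim1/t_j\quad(t\ge t_j),\qquad \|P_tDf\|\lesssim t_m/t^2\quad(t\ge t_m).\tag{S5}$$

Write $f=h+g$, where $h$ interpolates $f$ linearly between the multiples of $r=2^j$. Then $Dh$ is supported on those multiples and $|Dh|\le4/r$, so $|b^{-1}Dh|\le4/t_j$. The matrix $e^{-tb^{-1}D}$ is stochastic, and hence $\|P_tDh\|\le4/t_j$.

The remainder satisfies $|g|\le2$ and vanishes at sites of level at least $j$. A fraction $2^{-i-1}$ of the sites has level $i<m$, so

$$\|b^{1/2}g\|^2\le2\sum_{i<j}\kappa_i\lesssim\kappa_j .$$

Now factor

$$P_tDg=\big(b^{-1/2}e^{-tS/2}\big)\big(Se^{-tS/2}\big)\,b^{1/2}g .$$

For $t\ge t_j$, the first factor has squared norm $\|P_t\|\le2/\kappa_j$. Consequently,

$$\|P_tDg\|\lesssim\|Se^{-tS/2}\|\le1/t,\tag{S6}$$

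which proves the first part of Eq. (S5).

For $j=m$, the interpolant is constant and $Dh=0$. If $Dv=\lambda bv$ with $\lambda>0$, then $v$ has zero $b$-weighted mean, so

$$\sum b|v|^2\le\sum b|v-v(0)|^2\le\Big(\sum_{z\ne0}b_{\nu(z)}\Big)\,n\sum|\nabla v|^2\lesssim t_m\sum|\nabla v|^2 .$$

All nonzero eigenvalues of $S$ are therefore $\gtrsim1/t_m$. Since $\lambda e^{-t\lambda/2}\lesssim1/(t^2\lambda)$, we obtain $\|Se^{-tS/2}\|\lesssim t_m/t^2$. Inserting this into Eq. (S6) proves the second part.

### Separation of variables

Write $e_q=f_1\otimes f_2$ and $k=k(q)$. By symmetry we may assume $|q_1|=|q|_\infty$. Then $Df_1=4\sin^2(q_1/2)f_1$, with eigenvalue $\asymp4^{-k}$, and so $\|P_tf_1\|\lesssim4^k\|P_tDf_1\|$. Set

$$u=\int_0^\infty P_tf_1\otimes P_tf_2\,dt .$$

The identity $\partial_t(bP_t)=-DP_t$ gives

$$L(P_tf_1\otimes P_tf_2)=-\partial_t\big(bP_tf_1\otimes bP_tf_2\big).$$

Because $bP_0=1$ and $P_tf_1\to0$, we have $Lu=e_q$. Thus $L^\dagger e_q$ is $u$ minus its mean.

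Split the integral at $t_0,\dots,t_m$. Before $t_k$, apply Eq. (S4) to both factors. After $t_k$, apply Eq. (S5) to the first and Eq. (S4) to the second. With Eq. (S1), this yields

$$\|L^\dagger e_q\|\le\|u\|\lesssim\frac{t_0}{\kappa_0^2}+\sum_{j<k}\frac{t_{j+1}}{\kappa_j^2}+4^k\sum_{j=k}^{m-1}\frac{t_{j+1}}{t_j\kappa_j}+\frac{4^k}{\kappa_m}\lesssim\rho_k.\tag{S7}$$

Finally, admissibility implies $\phi(\lambda)\le\phi(1/\rho_k)\,[1+(\rho_k\lambda)^{-2}]$ for all $\lambda>0$. Hence

$$H_{G_w}(q)\le\phi(1/\rho_k)\big[1+\rho_k^{-2}\|L^\dagger e_q\|^2\big]\lesssim\phi(1/\rho_k).\qquad\blacksquare$$

## Lower bound for arbitrary networks

We now prove Theorem 1(b), by showing that a fixed share of every plane wave lies in slow eigenmodes.

### The profile of a network

List the couplings in decreasing order, and let $B^\downarrow(y)$ be the one in position $\lfloor y\rfloor+1$. Put

$$M_j=N2^{-j}/24,\qquad v_j=2^{-j}B^\downarrow(M_j)^\alpha .$$

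Connectivity gives $v_0>0$. The integral of $(B^\downarrow)^\alpha$ over $[M_j/2,M_j]$ is at least $Nv_j/48$. These intervals do not overlap, so $|v|\le144\,C(B)$.

We take $w=\tilde v$, for which $|w|\lesssim C(B)$. By Eq. (S3), it suffices to prove the bound for this profile and rescale it afterwards.

Call an edge *$j$-heavy* if $B_e>b_j$. Since $b_j\ge B^\downarrow(M_j)$, there are at most $M_j$ such edges. The *class* of an edge is the least $i$ with $B_e\le b_i$, or $m+1$ if there is none. For $i\le m$, the couplings in class $i$ sum to $\lesssim N\kappa_i$.

### Test functions

Fix $q$ and $j\le k=k(q)$. Tile the torus by squares $Q$ of side $r=\max(1,2^{j-3})$, and choose a site $x_Q$ in each. As in extremal-length arguments [13], we build a test function from a distance. Give the $j$-heavy edges length zero and all other base edges length one. For $x\in Q$, let $d(x)$ be the distance from $x$ to the complement of $Q$, and set

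$$g_j(x)=e^{iq\cdot x_Q}\,d(x)/r .$$

Clearly $|g_j|\le1$. Along an edge inside a square, $d$ changes by at most the length of that edge. At both ends of an edge between squares, $d$ is at most the length of that edge. Hence $|\nabla g_j|\le16\cdot2^{-j}$ on all edges, and $\nabla g_j=0$ on the $j$-heavy ones.

If all lengths were one, the sum of $d$ over $Q$ would be $r^2+(r-2)^2+\dots\ge r^3/6$. Let $h_Q$ be the number of $j$-heavy edges meeting $Q$. A shortest path can be taken simple and stopped at its first exit, so these edges lower $d(x)$ by at most $h_Q$. As $\sum_Qh_Q\le2M_j$,

$$\frac1N\sum_x\frac{d(x)}r\ge\frac16-\frac{2rM_j}{N}\ge\frac1{12}.$$

Within a square, $|q\cdot(x-x_Q)|\le2(r-1)\pi2^{-k}\le\pi/4$. It follows that $\operatorname{Re}\langle e_q,g_j\rangle\ge1/(12\sqrt2)>1/17$.

Any convex combination $g=\sum_{j\le k}c_jg_j$ therefore satisfies $\operatorname{Re}\langle e_q,g\rangle\ge1/17$. Only the terms with $j\ge i$ vary along an edge of class $i$, so

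$$\langle g,Lg\rangle\lesssim\sum_{i\le k}\kappa_i\Big(\sum_{j=i}^kc_j2^{-j}\Big)^2.\tag{S8}$$

If $s>0$, take $g=g_k$. The right side is then $\lesssim4^{-k}\kappa_k=1/a_k\asymp1/\rho_k$.

If $s\le0$, take $c_j=a_j/\rho_k$. The inner sum is dominated by its first term, so the right side is $\lesssim\rho_k^{-2}\sum_{i\le k}\kappa_i4^{-i}a_i^2=1/\rho_k$.

In both cases $\langle g,Lg\rangle\lesssim1/\rho_k$. Let $\Pi$ be the spectral projector of $L$ onto $[0,\Lambda/\rho_k]$. For a large enough constant $\Lambda=\Lambda(\alpha)$, we have $\|(1-\Pi)g\|\le1/34$. Since $\|g\|\le1$,

$$1/17\le|\langle e_q,g\rangle|\le\|\Pi e_q\|+1/34 .$$

The wave $e_q$ is orthogonal to the zero mode, and so

$$H_B(q)\ge34^{-2}\phi(\Lambda/\rho_k)\gtrsim\phi(1/\rho_k).\qquad\blacksquare$$

### Convex cost

For $\alpha\ge1$, the mean coupling is at most $C^{1/\alpha}$, so $\langle e_q,Le_q\rangle\le12\,C^{1/\alpha}|q|_\infty^2$. By Markov's inequality, at least half of the spectral weight of $e_q$ lies below twice this bound. Hence $H_B(q)\gtrsim\phi(C^{1/\alpha}|q|_\infty^2)$. The uniform network attains this order, because $e_q$ is then an eigenvector with eigenvalue $\asymp C^{1/\alpha}|q|_\infty^2$.

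## Scaling laws for Gaussian inputs

Here we derive Theorem 2 from Eq. (4). The periodized covariance is

$$R_{xy}\propto\sum_{z\in\mathbb Z^2}e^{-|x-y+nz|^2/(2\sigma^2)},$$

with distances measured in the square or the equilateral embedding. Poisson summation gives $\mu(q)\asymp(\sigma^2/N)\sum_z e^{-\sigma^2|q+2\pi z|_*^2/2}$, where $|\cdot|_*$ is the dual norm. There are $\asymp N4^{-k}$ wave vectors of scale $k$. If $k_0$ is the least $k\ge0$ with $2^k\ge\sigma/2$, then

$$\mu_k\asymp\sigma^24^{-k}\quad(k\ge k_0),\qquad \mu_k\lesssim2^{-10(k_0-k)}\quad(k<k_0).\tag{S9}$$

Incoherent noise obeys the same estimates with $\sigma=1$.

Write $F(\rho)=\rho^2/(\rho+\theta)$. This function is increasing, and $F(\Lambda\rho)\le\Lambda^2F(\rho)$ for $\Lambda\ge1$. Every positive sequence with $|w|\le1$ satisfies

$$\rho_k(w)\ge\rho_k^*:=\begin{cases}1,&s<0,\\(k+1)^4,&s=0,\\2^{ks},&s>0,\end{cases}\tag{S10}$$

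where the middle case is Jensen's inequality. The trial sequences below are normalized to $|w|=1$.

*Case $s<0$.* The choice $w_j\propto2^{-\alpha\eta j}$ gives $\rho_k\lesssim1$. As $\mu_{k_0}\asymp1$, we get $V^*\asymp F(1)$.

*Case $s=0$.* The choice $w_j\propto2^{-\alpha\eta(j-k_0)_+}$ gives $\rho_k\lesssim(k_0+1)^42^{\eta(k-k_0)_+}$. Summing with Eq. (S9) yields $V^*\lesssim F((k_0+1)^4)$. The term $k=k_0$ gives the matching lower bound.

For the remaining cases, put $\ell=\sigma$ if $0<s<1$. Let $k_1$ be the least $k\ge0$ with $2^k\ge\ell/2$, and define $Y_k=\mu_kF(2^{ks})$. By Eq. (S10),

$$V^*\gtrsim Y_{k_1}\asymp\frac{\sigma^2\ell^{2s-2}}{\ell^s+\theta}.$$

By Eq. (S9),

$$Y_k\asymp\sigma^2\min\{2^{k(2s-2)}/\theta,\ 2^{k(s-2)}\}\quad(k\ge k_0),\qquad Y_k\lesssim2^{-10(k_0-k)}Y_{k_0}\quad(k<k_0).$$

*Case $s>0$, $s\ne1$.* These estimates give $Y_k\lesssim2^{-4\eta|k-k_1|}Y_{k_1}$. The choice $w_j\propto2^{-\alpha\eta|j-k_1|}$ has $\rho_k\lesssim2^{ks+\eta|k-k_1|}$. Hence $V^*\lesssim\sum_k2^{2\eta|k-k_1|}Y_k\lesssim Y_{k_1}$.

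*Case $s=1$.* Let $I=\{k_0,\dots,k_1\}$ and $J=|I|\asymp\log(2\ell/\sigma)$. Now $Y_k\lesssim2^{-\operatorname{dist}(k,I)}Y_{k_1}$. The choice $w_j\propto2^{-\alpha\eta\operatorname{dist}(j,I)}$ has $\rho_k\lesssim J^22^{k+\eta\operatorname{dist}(k,I)}$, so $V^*\lesssim J^5Y_{k_1}$.

For the converse we may assume $J>1$, which forces $2^{k_1}\le\ell\le\theta$. Given $|w|\le1$, at least $J/4$ of the first $\lceil J/2\rceil$ indices in $I$ have $w_k\le4/J$. For these indices, $\rho_k\ge2^kJ^2/16$ and $2^kJ^2\lesssim2^{k_1}\le\theta$. Each therefore contributes $\gtrsim\sigma^2J^4/\theta$ to Eq. (4), for a total $\gtrsim J^5Y_{k_1}$. $\blacksquare$

## Cost of a universal network

We prove Theorem 3. Multiplying all couplings by $\Lambda\ge1$ multiplies the cost by $\Lambda^\alpha$ and divides $V$ by at least $\Lambda$. For the upper bounds, it thus suffices to find one network with $V\lesssim V^*(1)$ for all homogeneous inputs.

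For $\alpha\ge1$, the uniform network does this. For $\alpha<1$, take

$$v_j=2^{-\alpha\eta j}\ \ (s<0),\qquad v_j=\frac1{j+1}\ \ (s=0),\qquad v_j=1\ \ (s>0).$$

In each case $\rho_k(\tilde v)\le\rho_k(v)\lesssim\rho_k^*$ for all $k$. Theorem 1 and Eq. (S10) then give $V(G_{\tilde v})\lesssim\sum_k\mu_kF(\rho_k^*)\lesssim V^*(1)$. The costs are $\lesssim1$, $\log m$ and $m$, respectively.

For the lower bounds, set $\theta=0$. Then $V^*(C)=C^{-1/\alpha}V^*(1)$, so $\Gamma\ge1$ for every $\alpha$.

Now let $1/3\le\alpha<1$, let $U$ be universal, and let $w$ be its profile from Theorem 1(b). Test $U$ on Gaussian noise with $\sigma=2^k$, for which $\mu_k\asymp1$. By Theorem 2,

$$\rho_k(w)\lesssim V(U)\le V^*(1)\asymp\rho_k^*\qquad(0\le k<m).$$

If $s>0$, this forces $w_k\gtrsim1$ for each $k<m$, so $C(U)=|w|\gtrsim m$.

If $s=0$, let $k=2,4,8,\dots$ be smaller than $m$. Jensen's inequality gives

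$$(k/2)^4\Big(\sum_{k/2<j\le k}w_j\Big)^{-3}\le\rho_k(w)\lesssim k^4 .$$

Each of these disjoint blocks of indices carries a budget $\gtrsim1$, so $C(U)\gtrsim\log m$. $\blacksquare$

## Trees under conserved noise

We prove Theorem 4. For $R=\Delta/(4N)$, we have $\mu_k\asymp16^{-k}$. The unit-cost profile $w_j\propto2^{-\alpha\eta j}$ gives $1\le\rho_k\lesssim\sum_{j\le k}2^{j(s+\eta)}$. Since $s+\eta<2$, Eq. (4) yields

$$V^*(1)\lesssim\frac1{1+\theta}\sum_k16^{-k}\rho_k^2\lesssim\frac1{1+\theta}.$$

The term $k=0$ gives the reverse bound.

### White noise

Take coordinates in $\{0,\dots,n-1\}$. Let the parent of $x\ne0$ be $x-(1,0)$ if $\nu(x_1)\le\nu(x_2)$, and $x-(0,1)$ otherwise. This defines a spanning tree rooted at the origin.

The number $j(x)=\max\{\nu(x_1),\nu(x_2)\}$ never decreases on the way to the root. Such a path can leave an aligned square of side $2^{j+1}$ only from a site with $j(x)>j$. A site with $j(x)=j$ therefore has at most $4^{j+1}$ sites in its subtree, and there are at most $2N2^{-j}$ such sites.

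Fix $1<\beta<1/\alpha$. We can give the edge above $x$ a coupling $\asymp2^{\beta j(x)}$ at unit cost. If $A_e$ is the number of sites below $e$, then

$$\operatorname{tr}L^\dagger=\sum_e\frac{A_e(N-A_e)}{NB_e}\lesssim N\sum_j2^{j(1-\beta)}\lesssim N .$$

Since $R\le2/N$, this tree has $V\lesssim1$ at $\theta=0$.

### Frozen noise

Let $T$ be any spanning tree of cost at most one. We show that

$$W:=\operatorname{tr}[(L^\dagger)^2R]\gtrsim n^\zeta .$$

As in stretch bounds for grids [14], the obstruction is that a tree must separate many lattice neighbors.

Root $T$ at a centroid $o$, so that each branch at $o$ has at most $N/2$ sites. Let $\mathcal G(x,y)$ be the resistance $\sum1/B_e$ of the common part of the paths from $o$ to $x$ and to $y$. Then $L^\dagger(\delta_y-\delta_z)$ equals $h=\mathcal G(\cdot,y)-\mathcal G(\cdot,z)$ minus its mean. The positive and negative parts of $h$ are each supported in one branch, so $(\sum h)^2\le(N/2)\sum h^2$. Subtracting the mean thus retains at least half of $\sum h^2$, and

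$$W\ge\frac1{8N}\sum_x\sum_{(yz)}\big[\mathcal G(x,y)-\mathcal G(x,z)\big]^2.\tag{S11}$$

Here $(yz)$ runs over the edges of the square lattice.

Put $p=n/16$. For $3p\le r<4p$, the sites at $\ell^\infty$ distance $r$ from $o$ form a cycle $Z_r$ in the square lattice, and these $p$ cycles are disjoint. Fix one of them, and let $E$ be the contribution of its edges to the double sum in Eq. (S11). We use two facts.

(i) Suppose a function on a cycle takes at most $d+1$ values, with maximum and minimum differing by $\Omega$. Then its squared increments sum to at least $\Omega^2/d$. Indeed, every gap between consecutive values is crossed by some edge, so the sum is at least the sum of the squared gaps. Clipping a function to an interval can only decrease its increments.

(ii) By Jensen's inequality, a path of $p$ edges with $\sum B_e^\alpha\le c$ has resistance at least $p(p/c)^{1/\alpha}$. In particular, every path of $p$ edges in $T$ has resistance at least

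$$\Omega_0=p\,(p/3N)^{1/\alpha}\asymp n^{1-1/\alpha}.$$

Call a site *live* if its subtree meets $Z_r$, and let $v_1,\dots,v_K$ be the live sites at tree depth $p$. All sites of $Z_r$ have depth at least $3p$. More than $3N/4$ sites lie on or outside $Z_r$, and the path from $o$ to each of them meets $Z_r$. Hence at least two branches meet $Z_r$, and $K\ge2$.

First let $x$ lie on or outside $Z_r$, with ancestor $v_i$ at depth $p$. Clipping $\mathcal G(x,\cdot)$ from above at $\mathcal G(v_i,v_i)$ gives $\mathcal G(v_i,\cdot)$. On $Z_r$ this function depends only on the ancestor at depth $p$, so it takes at most $K$ values. These include $0$ and $\mathcal G(v_i,v_i)\ge\Omega_0$. Summing fact (i) over $x$ gives

$$E\ge\tfrac34N\,\Omega_0^2/K.\tag{S12}$$

For a second bound, let $v_i$ have $d_i\ge1$ live descendants at depth $2p$, and let $c_i$ be the sum of $B_e^\alpha$ over its subtree. Take one such descendant $v$, and any of the at least $p$ sites $x$ below $v$. Clip $\mathcal G(x,\cdot)$ to the interval $[\mathcal G(v_i,v_i),\mathcal G(v,v)]$.

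On $Z_r$, the clipped function equals the lower endpoint at sites outside the subtree of $v_i$, and such sites exist because $K\ge2$. Inside that subtree it depends only on the ancestor at depth $2p$, and it equals the upper endpoint below $v$. It thus takes at most $d_i+1$ values. By fact (ii), they span at least $\Omega_0(3N/c_i)^{1/\alpha}$.

There are at least $pd_i$ choices of $x$ for each $i$, and $\sum_ic_i\le3N$. Fact (i) and Jensen's inequality give

$$E\ge p\,\Omega_0^2\sum_{i=1}^K(3N/c_i)^{2/\alpha}\ge p\,\Omega_0^2K^{1+2/\alpha}.\tag{S13}$$

Whatever the value of $K$, Eqs. (S12) and (S13) imply

$$E\gtrsim n\,\Omega_0^2\max\{n/K,\ K^{1+2/\alpha}\}\ge\Omega_0^2\,n^{2-\alpha/(2+2\alpha)}.$$

Summing over the $p$ cycles in Eq. (S11), we arrive at

$$W\gtrsim n^{3-2/\alpha-\alpha/(2+2\alpha)}=n^\zeta .$$

### Finite correlation time

Let $\theta\ge n^3$, and note that $\theta\phi(\lambda)=1/[\lambda(\lambda+1/\theta)]$.

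If every nonzero eigenvalue of $L$ is at least $1/\theta$, then $\theta V(T)\ge W/2\gtrsim n^\zeta$.

Otherwise some nonzero eigenvalue has $\theta\phi(\lambda)\ge\theta^2/2$. On vectors of zero mean, $R\ge\sin^2(\pi/n)/N\gtrsim n^{-4}$. That eigenmode alone gives $\theta V(T)\gtrsim\theta^2n^{-4}\ge n^2\ge n^\zeta$.

Since $\theta V^*(1)\asymp1$, Eq. (7) follows. $\blacksquare$
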